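# A Sparse Estimation Technique with Nearly Optimal Error Probabilities for Gaussian Linear Systems

Claude

*Autonomous unpublished manuscript*

Abstract— **The Oracle property of Rojas, Wahlberg and Hjalmarsson is strengthened to an optimality theorem for the probabilities of selection error. We consider uniformly stable and inversely stable linear models with a known input, Gaussian noise and zero initial conditions. A coefficient is removed only if a model without it passes a validation test against a high order regression that includes future inputs. With one constrained maximum likelihood fit per coefficient, both error probabilities are, in finite samples and at every true parameter, within a factor $\exp(O(d\ln^2N))$ of the best possible trade-off. Here $N$ is the sample size and $d$ is a known bound on the memory of the models. The factor does not depend on the number of parameters, and its order cannot be improved in general for $d\le N^{1/10}$. For a fixed regular model structure, a single validation of the earlier convex estimator preserves the Oracle property and gives the optimal exponential rate for the probability of removing a true coefficient. An example shows that the rate without validation can be worse by an arbitrarily large factor.**

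## I. Introduction

A model selection procedure can fail in two ways: it can keep a coefficient that is zero, or remove one that is not. The Oracle property guarantees that both failures become rare and that the remaining coefficients are estimated efficiently. It does not say how rare the failures are, or whether another procedure would make them much rarer.

For model structures with a non-convex prediction error cost, Wang and Leng [1] obtained the Oracle property by penalizing a quadratic approximation of the cost. Rojas, Wahlberg and Hjalmarsson [2] minimized a weighted $\ell_1$ norm over a confidence ellipsoid of size $\delta_N$. They proved the Oracle property for a fixed structure when $\delta_N\to0$ and $N\delta_N\to\infty$. Later work treated polynomial and rational models [3], finite sample estimation errors [4], and almost sure recovery in stochastic regression [5]. Suzuki and Yoshida [6] showed, under moment conditions, that estimators of the type in [1] keep a spurious coefficient with probability smaller than any power of $1/N$. These results do not identify the best attainable error probabilities.

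That question has been studied in order estimation, following Hoeffding [7]. Optimal exponents are known for exponential families [8], and for Markov and hidden Markov chains on finite alphabets [9, 10]; see [11] for recent work on BIC in general hidden Markov models. The closest result for linear systems is due to Boucheron and Gassiat [12]. For Gaussian autoregressions they prove that likelihood ratio tests have positive exponents, which are optimal in certain situations. Chambaz [13] has analogous results for independent data. These optimality statements are asymptotic. Finite sample bounds under a worst case criterion appear in [14].

In this paper we prove the following for Gaussian linear systems that start at rest, have a known input and have a uniform stability margin.

- In finite samples, one selection rule nearly matches every competing rule at every true parameter (Theorems 3.1 and 3.2). No smoothness, identifiability or excitation is assumed, and the number of parameters is arbitrary. The rule needs one possibly non-convex fit per coefficient.
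- The order of the loss in this comparison is unavoidable in the worst case, for memory up to $N^{1/10}$ (Theorem 3.3).
- For fixed regular structures, the Oracle property holds together with the optimal exponent for removing a true coefficient (Theorem 3.4). Adding one linear regression and one likelihood evaluation to the method of [2] is enough. Without this addition the conclusion is false, and it is also false for BIC (Proposition 4.1).

Several ingredients are borrowed. Selection by validation is the principle behind [2, 3]. Testing against a mixture density is used in [10, 15], and domination by a universal density in [16]. Our converse refines the tilting argument of [17], and the possible suboptimality of likelihood ratio tests is known from [18]. The main new ingredient is Lemma A.1: one explicit density dominates all geometric interpolations between all pairs of models.

Section II describes the setting and the method, and Section III states the results. Section IV gives the example and Section V concludes. The theorems are proved in the Appendices.

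### Notation

Filters are written as functions of the delay $z=q^{-1}$ and have real coefficients. For $f(z)=\sum_kf[k]z^k$, let $f^*(z):=f(1/z)$, and let $T(f)$ be the $N\times N$ matrix with entries $f[t-r]$. Then $\|T(f)\|\le\sup_{|z|=1}|f(z)|$, and $T(fg)=T(f)T(g)$ for causal $f,g$. Vector norms are Euclidean, and $[x]_+:=\max(x,0)$. The symbols $c,C$ denote positive constants that depend only on the constant $R$ below and may change between occurrences.

## II. Problem Statement

The data are generated by
$$y_t=G(q;\theta_0)u_t+H(q;\theta_0)e_t,\qquad t=1,\dots,N,\tag{1}$$
where $u_t$ is deterministic and known, the $e_t$ are independent standard normal variables, and all signals vanish for $t\le0$. The true parameter $\theta_0$ lies in a set $\Theta\subset\mathbb R^n$. We wish to find $Z_0:=\{i:(\theta_0)_i=0\}$ and to estimate the other entries.

Let $Y,U\in\mathbb R^N$ collect the outputs and inputs. Put $a_\theta:=1/H(\cdot;\theta)$ and $b_\theta:=G(\cdot;\theta)/H(\cdot;\theta)$.

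*Assumption 2.1:* There are $R\ge2$ and $d\ge1$ such that $\|U\|^2\le RN$ and, for all $\theta\in\Theta$, the functions $a_\theta,b_\theta$ are analytic and bounded by $R$ on $|z|<e^{1/d}$, with $|a_\theta|\ge1/R$ on $|z|\le1$.

This covers compact families of stable ARMAX, Output-Error and Box-Jenkins models with minimum phase noise filters. It also covers FIR and ARX models of growing order $d$, if their polynomials are bounded by $R/e$ on the unit circle and $|a_\theta|\ge1/R$ on the unit disc.

Let $P_\theta$ be the law of $Y$ and $p_\theta$ its density. The cost function is
$$W_N(\theta):=-\frac2N\ln p_\theta(Y)=\frac1N\|T(a_\theta)Y-T(b_\theta)U\|^2-2\ln|a_\theta(0)|+\ln2\pi .$$
For monic $H$ this is the prediction error cost plus a constant.

We compare it with a reference cost. Choose an integer $m\le N/2$, put $N':=N-m$, and define
$$\varphi_t:=[y_{t-1}\ \cdots\ y_{t-m}\ \ u_{t-m}\ \cdots\ u_{t+m}]^T,\qquad t\le N'.$$
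Let $\Phi$ have rows $\varphi_t^T$, let $Y':=[y_1\ \cdots\ y_{N'}]^T$, and compute the ridge regression cost
$$S:=\min_\beta\{\|Y'-\Phi\beta\|^2+\|\beta\|^2\}.$$
The reference cost is $W_N^{\rm ref}:=-(2/N)\ln Q(Y)$, where
$$Q(Y):=\frac{\Gamma(N'/2+1)}{\pi^{N'/2}(1+S)^{N'/2+1}\det(I+\Phi^T\Phi)^{1/2}}\prod_{t=N'+1}^N\frac1{\pi(1+y_t^2)}.\tag{2}$$

Given $\delta_N>0$, the method is as follows.

1) Compute $W_N^{\rm ref}$ and a list of candidate parameters, which may depend on the data.

2) Call $\theta$ *validated* if $\theta\in\Theta$ and
$$W_N(\theta)<W_N^{\rm ref}+\delta_N.\tag{3}$$
Let $\hat Z$ be the set of indices $i$ such that some validated candidate has $\theta_i=0$.

3) As in [2], take an efficient initial estimate $\hat\theta_N^{\rm init}$ with normalized covariance estimate $\hat P_N$, and let $\hat\theta_N^V$ solve
$$\min_\theta\ (\theta-\hat\theta_N^{\rm init})^T\hat P_N^{-1}(\theta-\hat\theta_N^{\rm init})\quad\text{s.t.}\quad\theta_i=0,\ i\in\hat Z.\tag{4}$$

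We consider three lists.

- The *global list* is all of $\Theta$. Computing $\hat Z$ then takes $n$ minimizations of $W_N$, each under one constraint $\theta_i=0$.
- The *local list* contains, for each $i$, a local minimizer of $W_N$ on $\{\theta:\theta_i=0,\ \|\theta-\hat\theta_N^{\rm init}\|\le\eta_N\}$, whenever this is a non-empty subset of $\Theta$. Here $\eta_N\to0$ and $\sqrt N\eta_N\to\infty$.
- The *single list* contains only the estimator $\hat\theta_N^{RE}$ of [2]. This is obtained from (4), with $\hat Z$ replaced by the zero set of the solution of the convex program
$$\min_\theta\ \sum_i\frac{|\theta_i|}{|(\hat\theta_N^{\rm init})_i|}\quad\text{s.t.}\quad(\theta-\hat\theta_N^{\rm init})^T\hat P_N^{-1}(\theta-\hat\theta_N^{\rm init})\le\delta_N.\tag{5}$$

The reason for the reference (2) is the following. When the best test between two models errs, the data typically resemble a sample from a geometric interpolation of their densities. Such an interpolation usually lies outside the model structure, and its response to the input need not be causal. The regression on past and future inputs is rich enough to describe it.

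## III. Theoretical Analysis

A *selector* is any data-dependent set $\tilde Z\subset\{1,\dots,n\}$ of coefficients declared to be zero. It has *level* $\alpha$ if $P_\theta\{i\notin\tilde Z\}\le\alpha$ whenever $\theta\in\Theta$ and $\theta_i=0$. For an index set $J$, define
$$\Theta_J:=\{\theta\in\Theta:\theta_i=0\text{ for some }i\in J\},$$
$$K(\theta\|\theta_0):=\int p_\theta\ln\frac{p_\theta}{p_{\theta_0}},\qquad K_J:=\inf_{\theta\in\Theta_J}K(\theta\|\theta_0).$$
We disregard empty sets $\Theta_J$, since then $\hat Z$ never meets $J$.

In Theorems 3.1 and 3.2, $N\ge2$, the constants $C_0,C_1$ are sufficiently large and depend only on $R$, and
$$C_0d\ln N\le m\le N/2,\qquad L:=N\delta_N/2,\qquad\Delta:=C_1m\ln N.\tag{6}$$
The smallest permitted $m$ gives $\Delta=O(d\ln^2N)$. The quantities $n,d,\Theta,\theta_0$ may all depend on $N$.

### A. Sparseness

We first bound the two error probabilities.

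*Theorem 3.1 (Finite sample sparseness):* Under Assumption 2.1 and (6), the following hold for all $\theta_0\in\Theta$ and $\delta_N>0$.

(a) With the global list, $P_{\theta_0}\{Z_0\not\subset\hat Z\}\le e^{-L}$.

(b) With any list, and for any index set $J$,
$$P_{\theta_0}\{\hat Z\cap J\ne\emptyset\}\le\exp\left(-K_J+C\sqrt{K_J(L+\Delta)}\right).$$

In particular, let $J$ be the support of $\theta_0$. The global list recovers $Z_0$ with probability tending to one whenever $L\to\infty$ and $K_J/(L+\Delta)\to\infty$.

### B. Optimality

The next theorem is our main result. The competing selector in it may be designed with knowledge of $\theta_0$ and $J$.

*Theorem 3.2 (Near optimality at every parameter):* Under Assumption 2.1 and (6), let $\tilde Z$ be any selector of level $e^{-L-\Delta}$. Then, with any list, for every $\theta_0\in\Theta$ and every $J$,
$$P_{\theta_0}\{\hat Z\cap J\ne\emptyset\}\le e^{\Delta}\,P_{\theta_0}\{\tilde Z\cap J\ne\emptyset\}.$$

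The global list has level $e^{-L}$. Hence no selector improves both on this level and on the probability of removing a true coefficient by a factor larger than $e^\Delta$, even at one parameter. This holds for every $\delta_N>0$, including a constant $\delta_N$, for which the level is exponentially small.

*Corollary 3.1 (Total error):* Under the same assumptions, suppose some selector satisfies $P_{\theta_0}\{\tilde Z\ne Z_0\}\le\epsilon<e^{-\Delta}$ for all $\theta_0\in\Theta$. Then the global list with $L=\ln(1/\epsilon)-\Delta$ satisfies $P_{\theta_0}\{\hat Z\ne Z_0\}\le2e^\Delta\epsilon$ for all $\theta_0\in\Theta$.

This follows by adding the bounds of Theorems 3.1(a) and 3.2, with $J$ the support of $\theta_0$. The order of the loss cannot be reduced by any method.

*Theorem 3.3 (Exact order of the loss):* There is an absolute constant $c_0>0$ with the following property. Let $N$ be sufficiently large, $1\le d\le N^{1/10}$ and $\Delta_0:=c_0d\ln^2N$. There are an FIR model set and an input satisfying Assumption 2.1 with $R=2$, and a number $L>0$, such that for every selector $\bar Z$ of level $e^{-L}$ one can find $\theta_0\in\Theta$ with $(\theta_0)_1\neq0$ and a selector $\tilde Z$ of level $e^{-L-\Delta_0}$ for which
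$$P_{\theta_0}\{1\in\bar Z\}>e^{\Delta_0}P_{\theta_0}\{1\in\tilde Z\}.$$

### C. Oracle property

Now fix the model structure, $R$ and $d$, and let the input be quasi-stationary. Appendix D shows that the limits $k_i:=\lim_NK_{\{i\}}/N$ exist.

*Assumption 3.1:*

- The set $\Theta$ is open, and $\theta\mapsto(a_\theta,b_\theta)$ is twice continuously differentiable in the supremum norm on the unit disc.
- The normalized Fisher information at $\theta_0$ tends to $I_F>0$.
- $\sqrt N(\hat\theta_N^{\rm init}-\theta_0)\in\mathbf{AsN}(0,I_F^{-1})$ and $\hat P_N\xrightarrow{p}I_F^{-1}$.
- $k_i>0$ for $i\notin Z_0$.

The last condition expresses identifiability. It holds if the structure extends continuously to a compact closure of $\Theta$, on which it is globally identifiable from the given input.

*Theorem 3.4 (The Oracle property with optimal exponent):* In this setting, let Assumptions 2.1 and 3.1 hold. Suppose that $\delta_N\to0$, $N\delta_N\to\infty$, $m/\ln N\to\infty$ and $m\ln N=o(N)$. For each of the global, local and single lists:

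(a) $P_{\theta_0}\{\hat Z=Z_0\}\to1$ and
$$\sqrt N(\hat\theta_N^V-\theta_0)\in\mathbf{AsN}(0,M^\dagger),$$
where $M$ is $I_F$ with the rows and columns in $Z_0$ set to zero, and $M^\dagger$ is its pseudo-inverse.

(b) For every $i\notin Z_0$,
$$\limsup_{N\to\infty}\frac1N\ln P_{\theta_0}\{i\in\hat Z\}\le-k_i.$$

This exponent is optimal. Any selectors satisfying $P_\theta\{i\in\tilde Z\}\to1$ for all $\theta\in\Theta_{\{i\}}$ have $\liminf N^{-1}\ln P_{\theta_0}\{i\in\tilde Z\}\ge-k_i$.

Part (a) is the conclusion of [2, Theorems 3.2 and 3.3], for the same range of $\delta_N$. Part (b) needs no tail bound on the initial estimator. The choice $m=\lceil\ln^2N\rceil$ is permitted, so neither $R$ nor $d$ has to be known here.

## IV. Example

We show by direct calculation that the estimator of [2] need not satisfy Theorem 3.4(b).

### A. Preliminaries

Let $\Theta$ be a bounded open interval containing $0$ and $\theta_0\ne0$, and take
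$$y_t=\theta u_t+\theta^2u_{t-1}+e_t.$$
Let $u_t=\pm1$ be quasi-stationary with $\sum_{t\le N}u_tu_{t-1}=O(\sqrt N)$. Then $I_F=1+4\theta_0^2$, and the optimal exponent is
$$k_1=(\theta_0^2+\theta_0^4)/2.$$
We use $\hat P_N^{-1}=1+4(\hat\theta_N^{\rm init})^2$, $\delta_N\to0$ and $N\delta_N\to\infty$. Two initial estimators allowed in [2] are considered. One is the global minimizer of $W_N$. The other is one Gauss-Newton step from the $\sqrt N$-consistent estimate $\tilde\theta:=N^{-1}\sum_ty_tu_t$.

### B. Error exponents

By the exponent of a selector we mean $\limsup\,-N^{-1}\ln P_{\theta_0}\{1\in\tilde Z\}$.

*Proposition 4.1:* With the one-step initial estimator, the method of [2] has exponent at most $k_1/(1+\theta_0^2)$. With the global minimizer, its exponent is strictly less than $k_1$. The exponent of BIC is also strictly less than $k_1$.

*Proof:* Consider the auxiliary system $y_t=\kappa u_{t-1}+e_t$. Inequality (11) of Appendix A applies to any two systems satisfying the bounds in Assumption 2.1. Thus a selector that removes $\theta$ with probability tending to one under the auxiliary system has exponent at most
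$$\tfrac12\left[\theta_0^2+(\theta_0^2-\kappa)^2\right].\tag{7}$$
The method of [2] does so if $\hat\theta_N^{\rm init}=O_p(N^{-1/2})$ under that system, because $0$ is then feasible in (5) with probability tending to one.

Under the auxiliary system, $\tilde\theta=O_p(N^{-1/2})$. The Gauss-Newton correction is
$$\frac{\sum_t(u_t+2\tilde\theta u_{t-1})(\kappa u_{t-1}+e_t-\tilde\theta u_t-\tilde\theta^2u_{t-1})}{\sum_t(u_t+2\tilde\theta u_{t-1})^2}=O_p(N^{-1/2}).$$
Taking $\kappa=\theta_0^2$ in (7) proves the first claim.

Next take $\kappa=\min(\theta_0^2,1/4)$. Expanding the squares gives, uniformly on $\Theta$,
$$N[W_N(\theta)-W_N(0)]\ge(1-2\kappa)N\theta^2-|\theta|\,O_p(\sqrt N).$$
The global minimizer is therefore $O_p(N^{-1/2})$, and the log-likelihood ratio against $\theta=0$ is $O_p(1)$. Both the method of [2] and BIC remove $\theta$ with probability tending to one, and (7) is smaller than $k_1$. ∎

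For $\theta_0=3$, the one-step method has exponent at most $4.5$. Validating its output by (3) raises the exponent to $45$.

## V. Conclusions

For uniformly stable Gaussian linear systems that start at rest, validation against a regression on past outputs and two-sided inputs gives nearly optimal selection errors at all parameters simultaneously. The logarithmic loss is of order $d\ln^2N$, which is unavoidable in the worst case for $d\le N^{1/10}$. The exact finite sample level uses $n$ constrained likelihood fits. For a fixed regular structure, one validation of a convex estimate already gives the Oracle property and the optimal exponent. Feedback and non-Gaussian noise are not covered by our analysis.

## Appendix A. Auxiliary Results

In Appendices A and B, the constants in $O(\cdot)$ depend only on $R$. Taking $C_0$ large in (6) forces $N$ to exceed any given constant, and ensures $d\le N$.

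First, $Q$ is a probability density. For fixed $(\beta,\lambda)$, the recursion $y_t=\varphi_t^T\beta+\lambda^{-1/2}e_t$ defines a density for $Y'$, because $\varphi_t$ contains only past outputs and deterministic inputs. Give $\lambda>0$ the density $\frac12e^{-\lambda/2}$, let $\beta\mid\lambda\sim\mathcal N(0,\lambda^{-1}I)$, and let the last $m$ outputs be independent standard Cauchy variables. Integrating out $\beta$ gives the density
$$\frac{\det(I+\Phi^T\Phi)^{-1/2}}{\prod_{t>N'}\pi(1+y_t^2)}\cdot\frac12\int_0^\infty\left(\frac\lambda{2\pi}\right)^{N'/2}e^{-\lambda(1+S)/2}\,d\lambda,\tag{8}$$
which equals (2).

Fix $\theta_0,\theta_1\in\Theta$. For $0\le s\le1$, define
$$\Lambda:=\ln\frac{p_{\theta_0}}{p_{\theta_1}},\qquad\psi(s):=\ln\int p_{\theta_1}^{1-s}p_{\theta_0}^s,\qquad r_s:=p_{\theta_1}e^{s\Lambda-\psi(s)}.$$
Under the Gaussian density $r_s$, the variable $\Lambda$ has mean $\psi'(s)$ and variance $\psi''(s)$. Write $K:=K(\theta_1\|\theta_0)=-\psi'(0)$.

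*Lemma A.1 (Domination):* Under (6), $r_s(Y)\le N^{Cm}Q(Y)$ whenever $\|Y\|\le N$.

*Proof:* *Step 1: spectral factorization.* Put $w_0:=s$, $w_1:=1-s$, $a_j:=\sqrt{w_j}\,a_{\theta_j}$ and $b_j:=\sqrt{w_j}\,b_{\theta_j}$. The function $F:=a_0a_0^*+a_1a_1^*$ is analytic and bounded by $R^2$ for $|\ln|z||<1/d$. On the unit circle, $F\ge R^{-2}$. Cauchy's estimate in the variable $\ln z$ gives
$$\operatorname{Re}F\ge R^{-2}/2\quad\text{for}\quad|\ln|z||\le\gamma:=1/(4R^4d).$$
With $\ell:=\ln F$, set $A:=\exp(\ell[0]/2+\sum_{k\ge1}\ell[k]z^k)$. Then $A$ is analytic and has no zeros on $|z|\le e^\gamma$, and $AA^*=F$.

The maximum principle gives $R^{-1}\le|A|\le R$ on the unit disc. The identity $A(z)=F(z)/A(1/z)$ then gives $c\le|A|\le C$ on $|z|\le e^\gamma$. Define
$$\alpha_j:=a_j/A,\qquad B:=\alpha_0^*b_0+\alpha_1^*b_1,$$
so that $\alpha_0^*\alpha_0+\alpha_1^*\alpha_1=1$. By Cauchy's estimate, the $k$th coefficients of $A,\alpha_j,b_j,B$ are at most $Ce^{-\gamma|k|}$ in modulus. For large $C_0$, their absolute sums over $|k|>m$ are at most $N^{-10}$.

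*Step 2: reduction to a regression.* We have
$$r_s(Y)\propto\exp\Big(-\tfrac12\sum_j\|T(a_j)Y-T(b_j)U\|^2\Big).$$
Hence, under $r_s$, the vector $X:=T(A)Y$ has precision matrix $\Omega$ and mean $\mu$ given by
$$\Omega=\sum_jT(\alpha_j)^TT(\alpha_j),\qquad\Omega\mu=\sum_jT(\alpha_j)^TT(b_j)U.$$
Since $\|T(A/a_{\theta_j})\|\le R^2$, we have $\Omega\ge R^{-4}I$. Thus $\|\mu\|\le C\sqrt N$.

For causal $f,g$,
$$[T(f^*g)-T(f)^TT(g)]_{t,r}=\sum_{l>N}f[l-t]\,g[l-r].$$
If $t\le N'$, every term has $l-t>m$. This identity has two consequences. First, $I-\Omega$ is a Gram matrix, so $\det\Omega\le1$, and the entries in the first $N'$ rows and columns of $I-\Omega$ are $O(N^{-10})$. Second, for $t\le N'$,
$$\mu_t=(T(B)U)_t+O(N^{-9})=\sum_{|k|\le m}B[k]u_{t-k}+O(N^{-9}).$$

Now fix $Y$ with $\|Y\|\le N$. Then $X_t=\sum_{k=0}^mA[k]y_{t-k}+O(N^{-9})$, and hence
$$X_t-\mu_t=A[0](y_t-\varphi_t^T\beta)+O(N^{-9}),\qquad t\le N'.$$
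The entries of $\beta$ are the numbers $-A[k]/A[0]$ and $B[k]/A[0]$, so $\|\beta\|\le C$ by Parseval's identity.

Put $\lambda_*:=A[0]^2\in[R^{-2},R^2]$. The last $m\times m$ diagonal block of $\Omega$ is positive definite, and $\|X-\mu\|\le CN$. Therefore
$$(X-\mu)^T\Omega(X-\mu)\ge\lambda_*\|Y'-\Phi\beta\|^2-1\ge\lambda_*(1+S)-C.$$
Since $\det T(A)=\lambda_*^{N/2}$, we obtain
$$r_s(Y)\le CR^m(\lambda_*/2\pi)^{N'/2}e^{-\lambda_*(1+S)/2}.\tag{9}$$

*Step 3: comparison with $Q$.* Restricting the integral in (8) to $[(1-1/N)\lambda_*,\lambda_*]$ shows that it is at least
$$cN^{-1}(\lambda_*/2\pi)^{N'/2}e^{-\lambda_*(1+S)/2}.$$
The matrix $\Phi$ has $3m+1$ columns and norm at most $N^C$, and $|y_t|\le N$. So the factor in front of the integral is at least $N^{-Cm}$. Comparison with (9) finishes the proof. ∎

*Lemma A.2:* For $0\le s\le1$,
$$K\le CN,\qquad\psi''(s)\le CK,\qquad r_s\{|\Lambda-\psi'(s)|<1\}\ge cN^{-2}.$$

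*Proof:* Under $P_{\theta_1}$, the residual vector of the model $\theta_0$ is
$$T(f)\mathbf e+T(g)U,\qquad f:=a_{\theta_0}/a_{\theta_1},\quad g:=fb_{\theta_1}-b_{\theta_0},\tag{10}$$
where $\mathbf e$ is the noise vector. Rotating the residual vector gives coordinates $x$ in which $P_{\theta_0}=\mathcal N(0,I)$ and $P_{\theta_1}=\mathcal N(\xi,\operatorname{diag}(v_t))$. Here $R^{-4}\le v_t\le R^4$ and $\|\xi\|^2\le CN$. Thus
$$K=\tfrac12\sum_t(v_t-1-\ln v_t+\xi_t^2)$$
is at most $CN$ and at least $c\sum_t[(v_t-1)^2+\xi_t^2]$.

All expectations in the rest of the proof are under $r_s$. The $x_t$ are then independent, with variances at most $R^4$ and means between $0$ and $\xi_t$. Since $\partial\Lambda/\partial x_t=(v_t^{-1}-1)x_t-\xi_t/v_t$, we get $\mathbb E\|\nabla\Lambda\|^2\le CK$. As $\nabla\Lambda$ is Gaussian, also $\mathbb E\|\nabla\Lambda\|^4\le3(\mathbb E\|\nabla\Lambda\|^2)^2\le CN^2$. The Gaussian Poincaré inequality [19] here reads $\operatorname{Var}h\le R^4\,\mathbb E\|\nabla h\|^2$. It gives $\psi''(s)\le CK$.

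Let $\bar\Lambda:=\Lambda-\psi'(s)$ and $\sigma^2:=\psi''(s)$. We may assume $\sigma>0$. A centered polynomial of degree at most two in Gaussian variables satisfies $\mathbb E\bar\Lambda^4\le81\sigma^4$ [20, Chapter 5]. Hölder's inequality gives $\mathbb E|\bar\Lambda|\ge\sigma/9$. The positive and negative parts have equal means, so Cauchy-Schwarz shows that each sign has probability at least $1/324$.

Let $\omega:=r_s\{|\bar\Lambda|<1\}$. If $\omega>1/648$ we are done. Otherwise $h:=\max(-1,\min(1,\bar\Lambda))$ takes each of the values $\pm1$ with probability at least $1/648$. Then
$$c\le\operatorname{Var}h\le C\,\mathbb E\big[1_{\{|\bar\Lambda|<1\}}\|\nabla\Lambda\|^2\big]\le CN\sqrt\omega.\qquad∎$$

By this lemma and Chebyshev's inequality, $P_{\theta_1}\{\Lambda\ge-K-C\sqrt K\}\ge3/4$. This yields the usual converse in Stein's lemma: for any event $\mathcal A$,
$$P_{\theta_1}(\mathcal A)\ge\tfrac12\quad\Longrightarrow\quad P_{\theta_0}(\mathcal A)\ge\tfrac14e^{-K-C\sqrt K}.\tag{11}$$

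For $x>0$, define the Hoeffding function
$$\mathcal E(\theta_1,x):=\sup_{0<s\le1}\frac{-\psi(s)-(1-s)x}{s}.$$
Convexity and Lemma A.2 give $-sK\le\psi(s)\le-sK+Cs^2K$. Using $s=1$, and $s=\sqrt{x/K}$ when $x\le K$, we obtain
$$[K-C\sqrt{Kx}]_+\le\mathcal E(\theta_1,x)\le K\le CN.\tag{12}$$

*Lemma A.3 (Converse):* Let $N\ge C$. If $P_{\theta_1}(\mathcal A^c)\le N^{-3}e^{-x}$, then $P_{\theta_0}(\mathcal A)\ge N^{-3}e^{-\mathcal E(\theta_1,x)}$.

*Proof:* Put $\kappa_1(s):=s\psi'(s)-\psi(s)$ and $\kappa_0(s):=-(1-s)\psi'(s)-\psi(s)$. If $\kappa_1(1)\le x$, take $s=1$, for which $\kappa_0(s)=0$. Otherwise, since $\kappa_1(0)=0$, choose $s\in(0,1)$ with $\kappa_1(s)=x$. Then $\kappa_0(s)=[-\psi(s)-(1-s)x]/s$. In both cases, $\kappa_1(s)\le x$ and $\kappa_0(s)\le\mathcal E(\theta_1,x)$.

On $\mathcal W:=\{|\Lambda-\psi'(s)|<1\}$ we therefore have
$$r_s\le e^{x+1}p_{\theta_1},\qquad r_s\le e^{\mathcal E(\theta_1,x)+1}p_{\theta_0}.$$
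The first inequality gives $r_s(\mathcal W\cap\mathcal A^c)\le eN^{-3}$. By Lemma A.2, $r_s(\mathcal W\cap\mathcal A)\ge cN^{-2}-eN^{-3}\ge eN^{-3}$. The second inequality gives the claim. ∎

## Appendix B. Proofs of Theorems 3.1 and 3.2

Condition (3) is equivalent to $p_\theta(Y)>e^{-L}Q(Y)$. Since $Q$ is a density, Markov's inequality gives
$$P_{\theta_0}\{Q\ge e^xp_{\theta_0}\}\le e^{-x},\qquad x>0.\tag{13}$$
Thus $\theta_0$ is validated with probability at least $1-e^{-L}$. This proves Theorem 3.1(a).

Next, partition $\Theta_J$ by placing the first $m+1$ coefficients of $a_\theta$ and $b_\theta$ in a grid of mesh $N^{-6}$. These coefficients lie in $[-R,R]$, so there are at most $N^{Cm}$ non-empty cells. Choose a representative in $\Theta_J$ from each.

For every $\theta$, the remaining coefficients of each filter have absolute sum at most $N^{-10}$. Filters in the same cell therefore differ by at most $N^{-5}$ on the unit disc. Their log-densities differ by at most $1$ on $\|Y\|\le N$.

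Suppose $\hat Z\cap J\ne\emptyset$ and $\|Y\|\le N$. Whatever the list, some element of $\Theta_J$ is validated. By Lemma A.1, its representative $\theta_1$ satisfies
$$p_{\theta_1}\ge e^{-L-1}Q\ge e^{-x}r_s\quad\text{for all }s\in(0,1],$$
where $x:=L+\Delta_1$ and $\Delta_1:=Cm\ln N$ with $C$ sufficiently large. That is, $\Lambda\le(x+\psi(s))/s$ for all such $s$.

For a fixed representative, $\mathbb E_{\theta_0}e^{-(1-s)\Lambda}=e^{\psi(s)}$. Markov's inequality gives
$$P_{\theta_0}\Big\{\Lambda\le\frac{x+\psi(s)}s\Big\}\le\exp\frac{\psi(s)+(1-s)x}{s}.$$
Optimize over $s$ and sum over the representatives. With $\mathcal E_J(x):=\inf_{\theta_1\in\Theta_J}\mathcal E(\theta_1,x)$, this gives
$$P_{\theta_0}\{\hat Z\cap J\ne\emptyset\}\le N^{Cm}e^{-\mathcal E_J(x)}+P_{\theta_0}\{\|Y\|>N\}\le e^{\Delta_1-\mathcal E_J(x)}.\tag{14}$$
For the last step, $\|Y\|\le R\|\mathbf e\|+C\sqrt N$ implies $P_{\theta_0}\{\|Y\|>N\}\le e^{-cN^2}$, while $\mathcal E_J(x)\le CN$ by (12).

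Choose $C_1$ so that $\Delta\ge\Delta_1+3\ln N$. The function $K\mapsto[K-C\sqrt{Kx}]_+$ is non-decreasing. Hence (12) and (14) give the bound
$$\exp\big(\Delta-K_J+C\sqrt{K_J(L+\Delta)}\big).$$
If $K_J\ge\Delta$, the term $\Delta$ is absorbed in the square root. If $K_J<\Delta$, the asserted bound is trivial. This proves Theorem 3.1(b).

Finally, let $\tilde Z$ have level $e^{-L-\Delta}$, and put $\mathcal A:=\{\tilde Z\cap J\ne\emptyset\}$. For every $\theta_1\in\Theta_J$ we have $P_{\theta_1}(\mathcal A^c)\le N^{-3}e^{-x}$. Lemma A.3 gives $P_{\theta_0}(\mathcal A)\ge N^{-3}e^{-\mathcal E_J(x)}$. Together with (14), this proves Theorem 3.2. ∎

## Appendix C. Proof of Theorem 3.3

Let $n:=\lfloor d\ln N/10\rfloor$, $H:=1$ and $G:=\sum_{k=1}^n\theta_kz^{k-1}$. Let $u_t=\sqrt n$ at the times $t=1+jn$ with $0\le j<\lfloor N/n\rfloor$, and $u_t=0$ otherwise. The $n$ regressors are orthogonal, with common squared norm $\|U\|^2\in[N/2,N]$. There is thus a sufficient statistic $X\sim\mathcal N(\mu,I_n)$, where $\mu=\|U\|\theta$.

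Put $\rho:=N^{1/4}$ and
$$\Theta:=\{0\}\cup\{\theta:\|\mu\|=2\rho,\ \theta_1\ne0\}.$$
On $|z|\le e^{1/d}$ we have $|G|\le\sqrt n\,e^{n/d}\|\theta\|=O(N^{-1/10}\sqrt{\ln N})$. So Assumption 2.1 holds with $R=2$ for large $N$.

Define $L$ by $e^{-L}=P\{\chi_n^2>\rho^2\}$. Using $\Gamma(v)\le v^{v-1}$ for $v\ge1$,
$$e^{-L}\ge e^{-\rho^2/2}\frac{(\rho^2/2)^{n/2-1}}{\Gamma(n/2)}\ge e^{-\rho^2/2}(\rho^2/n)^{n/2-1}.$$
For large $N$, $\rho^2/n\ge N^{1/3}$ and $n/2-1\ge n/3$. With $D:=n\ln N/27$, we obtain
$$L+3D\le\rho^2/2.\tag{15}$$

Let $\bar Z$ have level $e^{-L}$, and average the alternatives uniformly over the sphere $\|\mu\|=2\rho$. The likelihood ratio of this mixture to $\mu=0$ increases with $\|X\|$. By the Neyman-Pearson lemma, some $\theta_0\in\Theta\setminus\{0\}$ therefore satisfies
$$P_{\theta_0}\{1\in\bar Z\}\ge P_{\theta_0}\{\|X\|\le\rho\}.$$

Split $X$ into its component $X_\parallel\sim\mathcal N(2\rho,1)$ along the corresponding $\mu$ and the independent orthogonal part $X_\perp$. For large $N$, the conditions
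$$\rho-3n/\rho\le X_\parallel\le\rho-2n/\rho,\qquad\|X_\perp\|^2\le2n$$
imply $\|X\|\le\rho$. The second has probability at least $1/2$. Consequently,
$$P_{\theta_0}\{1\in\bar Z\}\ge\frac{n}{2\rho\sqrt{2\pi}}e^{-(\rho+3n/\rho)^2/2}\ge N^{-1}e^{-\rho^2/2-4n}.$$

Let $\tilde Z$ always contain $2,\dots,n$, and contain $1$ exactly when $X_\parallel\le\rho-2D/\rho$. This threshold is positive for large $N$. By the Gaussian tail bound and (15), $\tilde Z$ has level $e^{-\rho^2/2+2D}\le e^{-L-D}$. The same tail bound gives
$$P_{\theta_0}\{1\in\tilde Z\}\le e^{-\rho^2/2-2D}.$$
The ratio of the two removal probabilities is at least $e^{2D-4n-\ln N}$, which exceeds $e^D$ for large $N$. Since $D\ge d\ln^2N/540$, the theorem follows. ∎

## Appendix D. Proof of Theorem 3.4

*Exponents.* From (10),
$$2K(\theta_1\|\theta_0)=\sum_{k<N}(N-k)f[k]^2-N-2N\ln|f(0)|+\|T(g)U\|^2.$$
Step 1 of Lemma A.1 with $s=0$ has $A=\pm a_{\theta_1}$, so $1/a_{\theta_1}$ is uniformly bounded on $|z|\le e^\gamma$. The coefficients of $f$ and $g$ therefore decay geometrically, uniformly in $\theta_1$.

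Truncating them at a fixed large lag changes $K/N$ by a uniformly small amount. The truncated expression converges uniformly, because it involves only finitely many sample covariances of the quasi-stationary input. Hence $K/N$ converges uniformly on $\Theta$, and $k_i$ exists.

Since $L+\Delta=o(N)$, Theorem 3.1(b) gives part (b). For optimality, apply (11) to $\mathcal A=\{i\in\tilde Z\}$ for each fixed $\theta_1\in\Theta_{\{i\}}$, let $N\to\infty$, and optimize over $\theta_1$.

As $k_i>0$ for $i\notin Z_0$, part (b) implies $P_{\theta_0}\{\hat Z\subset Z_0\}\to1$.

*The refit.* Let $J$ be the support of $\theta_0$ and $\hat I:=\hat P_N^{-1}$. With zero set $Z_0$, the solution $\theta$ of (4) satisfies
$$(\theta-\theta_0)_J=(\hat I_{JJ})^{-1}\big[\hat I(\hat\theta_N^{\rm init}-\theta_0)\big]_J.\tag{16}$$
By Slutsky's theorem, $\sqrt N$ times this vector tends in law to $\mathcal N(0,[(I_F)_{JJ}]^{-1})$. It therefore remains to show that $P_{\theta_0}\{Z_0\subset\hat Z\}\to1$. For the global list this is Theorem 3.1(a).

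*Local behavior of the cost.* On the event $\|\mathbf e\|^2\le2N$ we have $\|Y\|^2+\|U\|^2\le CN$. By Assumption 3.1, $\nabla^2W_N$ then has a modulus of continuity at $\theta_0$ that is deterministic and independent of $N$.

Each entry of $N\nabla^2W_N(\theta_0)$ is a quadratic polynomial in $\mathbf e$. Its quadratic part has operator norm $O(1)$ and its linear part has norm $O(\sqrt N)$, so its variance is $O(N)$. Thus $\nabla^2W_N(\theta_0)\xrightarrow{p}2I_F$. With probability tending to one, $W_N$ is therefore convex, with bounded Hessian, on a fixed ball around $\theta_0$. Also $\nabla W_N(\theta_0)=O_p(N^{-1/2})$, since the score has mean zero and covariance $O(N)$.

*The local list.* With probability tending to one, $\|\hat\theta_N^{\rm init}-\theta_0\|\le\eta_N$. For $i\in Z_0$ and large $N$, the $i$th feasible set then contains $\theta_0$ and lies in the ball of convexity. Its local minimizer has cost at most $W_N(\theta_0)$, so it is validated whenever $\theta_0$ is. Now use (13).

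*The single list.* We need the sparseness result of [2], and include a short proof. Let $\bar\theta$ solve (5). The weights $w_i:=1/|(\hat\theta_N^{\rm init})_i|$ are finite with probability tending to one. Since $\delta_N\to0$, we have $\bar\theta\xrightarrow{p}\theta_0$.

If $\bar\theta\ne0$, the constraint is active, and
$$[\hat I(\hat\theta_N^{\rm init}-\bar\theta)]_i=\lambda w_i\sigma_i$$
for some $\lambda>0$ and a subgradient $\sigma$ of the $\ell_1$ norm at $\bar\theta$. Taking the inner product with $\hat\theta_N^{\rm init}-\bar\theta$ gives $\delta_N\le n\lambda$. If $\bar\theta_i\ne0$ for some $i\in Z_0$, the $i$th equation gives
$$\delta_N\le n\,|(\hat\theta_N^{\rm init})_i|\,\|\hat I\|^{1/2}\sqrt{\delta_N}.$$
This event has probability tending to zero, because $(\hat\theta_N^{\rm init})_i=O_p(N^{-1/2})$ and $N\delta_N\to\infty$.

So the zero set of $\bar\theta$ is $Z_0$ with probability tending to one, and (16) gives $\hat\theta_N^{RE}-\theta_0=O_p(N^{-1/2})$. A Taylor expansion yields
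$$W_N(\hat\theta_N^{RE})=W_N(\theta_0)+O_p(1/N).$$
By (13), $W_N(\theta_0)<W_N^{\rm ref}+\delta_N/2$ with probability at least $1-e^{-L/2}$. Since $N\delta_N\to\infty$ and $\Theta$ is open, $\hat\theta_N^{RE}$ is validated and vanishes on $Z_0$ with probability tending to one. ∎

## References

[1] H. Wang and C. Leng, "Unified LASSO estimation by least squares approximation," *Journal of the American Statistical Association*, vol. 102, pp. 1039–1048, 2007.

[2] C. R. Rojas, B. Wahlberg, and H. Hjalmarsson, "A sparse estimation technique for general model structures," in *Proceedings of the European Control Conference*, Zürich, 2013.

[3] C. R. Rojas, R. Tóth, and H. Hjalmarsson, "Sparse estimation of polynomial and rational dynamical models," *IEEE Transactions on Automatic Control*, vol. 59, 2014.

[4] H. Ha, J. S. Welsh, C. R. Rojas, and B. Wahlberg, "An analysis of the SPARSEVA estimate for the finite sample data case," *Automatica*, vol. 96, 2018.

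[5] W. Zhao, G. Yin, and E.-W. Bai, "Sparse system identification for stochastic systems with general observation sequences," *Automatica*, vol. 121, 2020.

[6] T. Suzuki and N. Yoshida, "Penalized least squares approximation methods and their applications to stochastic processes," arXiv:1811.09016, 2018.

[7] W. Hoeffding, "Asymptotically optimal tests for multinomial distributions," *Annals of Mathematical Statistics*, vol. 36, 1965.

[8] N. Merhav, "The estimation of the model order in exponential families," *IEEE Transactions on Information Theory*, vol. 35, no. 5, 1989.

[9] L. Finesso, C.-C. Liu, and P. Narayan, "The optimal error exponent for Markov order estimation," *IEEE Transactions on Information Theory*, vol. 42, 1996.

[10] E. Gassiat and S. Boucheron, "Optimal error exponents in hidden Markov models order estimation," *IEEE Transactions on Information Theory*, vol. 49, 2003.

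[11] "Bayesian information criterion for general hidden Markov models: Consistency and optimal error exponents," arXiv:2612.43516.

[12] S. Boucheron and E. Gassiat, "Error exponents for AR order testing," *IEEE Transactions on Information Theory*, vol. 52, 2006.

[13] A. Chambaz, "Testing the order of a model," *Annals of Statistics*, vol. 34, no. 3, pp. 1166–1203, 2006.

[14] E. Vera-Sigüenza and A. R. Esposito, "Finite sample bounds for composite hypothesis testing," arXiv:2608.28068, 2026.

[15] L. Wasserman, A. Ramdas, and S. Balakrishnan, "Universal inference," *Proceedings of the National Academy of Sciences*, vol. 117, 2020.

[16] M. Tomamichel and M. Hayashi, "Operational interpretation of Rényi information measures via composite hypothesis testing against product and Markov distributions," *IEEE Transactions on Information Theory*, vol. 64, 2018.

[17] C. E. Shannon, R. G. Gallager, and E. R. Berlekamp, "Lower bounds to error probability for coding on discrete memoryless channels. I," *Information and Control*, vol. 10, 1967.

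[18] O. Zeitouni, J. Ziv, and N. Merhav, "When is the generalized likelihood ratio test optimal?" *IEEE Transactions on Information Theory*, vol. 38, 1992.

[19] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[20] S. Janson, *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
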